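# Certifying the Lipschitz Constant of an Unknown Smooth Stochastic System: A Sharp Threshold in the Number of Noise Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ma, Soudijani and Soudjani (2024) estimate the Lipschitz constant of an unknown $d$-dimensional transition kernel at the asymptotic rate $O(n^{-1/(3+d)})$ from $n$ samples, given bounds on the third derivatives of that kernel. We determine when prior knowledge of the dynamics can replace this prior knowledge of the kernel. The system is $x^+=F(x,w)$, with $m\ge d$ unobserved Gaussian noise sources $w$. We assume known bounds on four derivatives of $F$ and a non-degeneracy condition for large noise values. For $m\le d+1$, we give an upper confidence bound on the Lipschitz constant that is valid for every $n\ge2$. If the kernel has a bounded density, the bound converges at the optimal rate $(\log n/n)^{1/(3+d)}$. For $m\ge d+2$ and sufficiently loose prior bounds, every valid bound with confidence $1-\alpha$ is infinite with probability at least $1-\alpha$. This holds for every $n$, even when the data come from a linear Gaussian system. The impossibility extends to the total-variation Lipschitz constant and to the maximum of the density.

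## 1 INTRODUCTION

A stochastic system with a continuous state space is usually verified through a finite abstraction. The result transfers back to the system with an error proportional to the grid size and to the *Lipschitz constant* (LC) of the transition kernel (Soudjani and Abate, 2013). For an unknown system, Zhang et al. (2024) obtain the LC from data by differentiating a non-parametric estimate of the conditional density function (CoDF). Their bound needs rough upper bounds on the CoDF and on its third derivatives.

This requirement raises two difficulties: (i) a bound on third derivatives is harder to justify than the bound on first derivatives that is being sought, and (ii) it cannot simply be dropped, since samples alone give no upper confidence bound on the roughness of a density (Donoho, 1988). A modeller is more likely to know something about the map $F$ that generates the next state. A smooth map need not have a smooth kernel, as $F(x,w)=x+w^2$ shows. In that example, however, the defect is visible in the data. We ask whether such defects are always visible.

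The main contribution of this paper is an exact answer for smooth systems that are driven by $m$ Gaussian noise sources and are non-degenerate for large noise values (Assumption 1).

- **If $m\le d+1$, defects cannot be hidden.** A histogram test certifies that the CoDF exists and bounds its higher derivatives. For bounded CoDFs and four derivatives of $F$, this gives a finite-sample bound on the LC with the exponent $1/(3+d)$ of Zhang et al. The rate is optimal, including its logarithm (Section 3).
- **If $m\ge d+2$, they can be hidden.** Once the prior bounds on $F$ are loose enough, no amount of data certifies a finite LC. This remains true with adaptive sampling, and for the weaker constants that could replace the LC in a closeness guarantee (Section 4).

For $m=d+1$, the noise values that produce a given next state lie on orbits of a volume-preserving flow. A bounded CoDF limits how long an orbit can linger, and this excludes critical points of $F(x,\cdot)$. With one more noise source, critical points can be arranged so that their effects on the CoDF cancel exactly. An arbitrarily small perturbation then destroys the cancellation. Section 5 gives two examples, and the proofs are in the supplementary material.

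**Related Work.** Zhang and Soudjani (2026) extend the 2024 results with asymptotic confidence bounds, still assuming bounds on derivatives of the CoDF up to order three. Neither paper needs Gaussian noise or smooth dynamics, so their assumptions and ours are not nested. Huang et al. (2023) give sample complexity bounds for the LC of a function whose values are observed, possibly with noise. Nazeri et al. (2026) build abstractions from known Lipschitz constants of the dynamics, without observing the noise.

Impossibility arguments based on nearby, irregular distributions go back to Bahadur and Savage (1956) and Donoho (1988). We use their principle in Lemma 2.2. Our task is to produce such distributions while all the prescribed derivatives of $F$ stay bounded, which for $m\le d+1$ cannot be done near a bounded CoDF. The kernel estimator and the many-bumps lower bound of Section 3 are standard techniques (Tsybakov, 2009).

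Van Hove (1953) observed that topology forces saddles in a periodic function of two variables, and that they give its density logarithmic peaks. He also showed that non-degenerate critical points in three variables leave the density bounded. This is the closest antecedent of our threshold that we know. For algebraic and analytic maps, boundedness and integrability of image densities are related to singularities by Aizenbud and Avni (2016) and Glazer et al. (2022). To our knowledge, the single-scale Lemma 3.1 for $m=d+1$, the exact cancellations of Section 4 and the resulting threshold are new.

## 2 PRELIMINARIES

### 2.1 Problem Formulation

Fix integers $m\ge d\ge1$ and $s\ge3$. The system is
$$x^+=F(x,w),\qquad F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d,$$
where $w$ is standard Gaussian, with density $p$. We write $w'$ for the first $d$ coordinates of $w$. The law of $F(x,w)$ is $P^F_x$, or just $P_x$, and its density, if it has one, is the CoDF $f(y|x)$. Let $D_X=[0,1]^d$, and let $D_Y\subseteq\mathbb R^d$ be open and non-empty. Cubes and boxes are axis-parallel, and $|A|$ denotes the Lebesgue measure of a set $A$.

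**Assumption 1.** The map $F$ is $C^s$, and for known constants $M,R\ge2$:

**(a)** all partial derivatives of orders $1,\dots,s$ of its components are bounded by $M$ in absolute value;

**(b)** $|\det D_{w'}F(x,w)|\ge1/M$ whenever $|w|\ge R$.

This class is denoted by $\mathcal F(M,R)$. Put $J=\det(D_wF\,D_wF^T)^{1/2}$. We call $F$ *regular* if it is $C^\infty$, belongs to some $\mathcal F(M,R)$, and has $J>0$ everywhere. Linear systems $Ax+w'$ are regular.

**Remark.** Part (b) concerns only an event whose probability can be made arbitrarily small by increasing $R$. The class contains kernels with atoms and kernels with unbounded densities. Example 5.2 shows that (b) cannot be omitted.

### 2.2 Lipschitz Constants

Let $L(F)$, $H(F)$ and $C_f(F)$ be the smallest constants such that, for all $x,x'\in D_X$ and all Borel $A\subseteq D_Y$,
$$|P_x(A)-P_{x'}(A)|\le L\|x-x'\|_1|A|,\qquad |P_x(A)-P_{x'}(A)|\le H\|x-x'\|_1,\qquad P_x(A)\le C_f|A|.$$
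Each is $+\infty$ if no finite constant works. For a $C^1$ CoDF,
$$L(F)=\max_j\sup_{D_X\times D_Y}|\partial_{x_j}f|,$$
which is the LC of Zhang et al. (2024). The total-variation constant satisfies $H\le L|D_Y|$ when $D_Y$ is bounded.

### 2.3 Certificates

A *procedure* selects states $X_1,\dots,X_n\in D_X$, possibly at random and adaptively. It observes $Y_i=F(X_i,w_i)$, where the $w_i$ are fresh and unobserved, and returns $U\in[0,\infty]$. Fix $\alpha\in(0,1/4]$.

**Definition 2.1 (Certificate).** A procedure is a *certificate* for a functional $\Theta$ on a class $\mathcal G$ if $\mathbb P_G(U\ge\Theta(G))\ge1-\alpha$ for every $G\in\mathcal G$.

**Lemma 2.2.** Suppose that $G_j\in\mathcal G$, $\Theta(G_j)\to\infty$, and $\eta_j:=\sup_{x\in D_X}\mathrm{TV}(P^{G_j}_x,P^F_x)\to0$. Then every certificate for $\Theta$ on $\mathcal G$ has $\mathbb P_F(U=\infty)\ge1-\alpha$.

Indeed, coupling the observations one at a time gives $\mathbb P_F(U\ge\Theta(G_j))\ge1-\alpha-n\eta_j$, and we let $j\to\infty$. Such a certificate is finite no more often than one that ignores the data and returns $0$ with probability $\alpha$ and $\infty$ otherwise.

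## 3 LC CERTIFICATION WITH AT MOST $d+1$ NOISE SOURCES

In this section and its proofs, positive constants $c,C,C_1,C_2$ depend only on $d,s,M,R$ unless stated otherwise. The values of $c$ and $C$ may change from line to line.

### 3.1 Certification Method

Choose $\kappa\in C_c^\infty((0,1)^{2d})$ with integral one and vanishing moments of orders $1,\dots,s$. A bump function times a suitable polynomial will do. For $z=(x,y)$, let $S_z$ be the diagonal matrix with entry $-1$ at those $j\le d$ for which $x_j>1/2$, and $+1$ elsewhere. These signs keep the kernel window inside $D_X\times\mathbb R^d$. Put
$$\varepsilon_n=\frac{\log(n/\alpha)}n,\qquad h=\varepsilon_n^{1/(2(s-1+d))},\qquad \gamma=\frac{s-2}{2(s-1+d)}.$$
Then $h^{s-2}=\varepsilon_n^\gamma$, and $\gamma=1/(3+d)$ when $s=4$.

**Algorithm 1** Certifying the Lipschitz constant

1. Draw $X_1,\dots,X_n$ independently and uniformly from $D_X$. Let $\hat P$ be the empirical measure of $Z_i=(X_i,Y_i)$.
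2. Compute $\hat K=1+h^{-2d}\max_B\hat P(B)$, over cubes $B\subset\mathbb R^{2d}$ of side $h$.
3. If $h>e^{-C_1\hat K}$, return $U=\infty$.
4. Otherwise compute
$$\hat L=\max_{j\le d}\ \sup_{z\in D_X\times D_Y}\frac1{nh^{2d+1}}\Big|\sum_{i=1}^n(\partial_j\kappa)\big(S_z(Z_i-z)/h\big)\Big|.$$
5. Return $U=\hat L+e^{C_2\hat K}\varepsilon_n^\gamma$.

### 3.2 Validity and Optimality

The first lemma turns a density bound at a single scale into non-degeneracy at every noise value. It is the only place where $m\le d+1$ is used.

**Lemma 3.1.** Let $m\in\{d,d+1\}$, $F\in\mathcal F(M,R)$, $x\in D_X$ and $K\ge1$. There is a constant $C$ with the following property. If, for some $0<h\le e^{-CK}$, every cube $Q\subset\mathbb R^d$ of side $h$ has $P_x(Q)\le Kh^d$, then $J(x,w)\ge e^{-CK}$ for all $w$.

**Lemma 3.2.** Let $F\in\mathcal F(M,R)$ have $J\ge\sigma$ on $D_X\times\mathbb R^m$, where $0<\sigma\le1/2$. Then $F$ has a $C^{s-1}$ CoDF whose derivatives of orders $0,\dots,s-1$ are bounded by $\sigma^{-C}$ on $D_X\times\mathbb R^d$. Here any $m\ge d$ is allowed, and $C$ may depend on $m$.

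In particular, regular systems have a finite LC.

**Theorem 3.3 (Certification).** Let $m\in\{d,d+1\}$. The constants $C_1,C_2,C$ can be chosen so that, for every $n\ge2$ and $F\in\mathcal F(M,R)$, both of the following hold with probability at least $1-\alpha$.

(i) $U\ge L(F)$. Moreover, if $U<\infty$, then the CoDF exists and its derivatives of orders $0,\dots,s-1$ are bounded by $e^{C\hat K}$ on $D_X\times\mathbb R^d$.

(ii) If $F$ has a CoDF bounded by $K\ge1$ on $D_X\times\mathbb R^d$, and $\varepsilon_n\le e^{-CK}$, then $U\le L(F)+e^{CK}\varepsilon_n^\gamma$.

**Remark.** The algorithm does not know $K$. For $s=4$, part (i) supplies from data the bounds that Zhang et al. (2024) assume. It also gives certificates for $C_f$ and, when $D_Y$ is bounded, for $H$. The constants can be computed from the proofs, but they are large, and we do not claim that they are practical.

**Theorem 3.4 (Optimality).** Let $m\ge d$ and $F_0(x,w)=w'$, so that $L(F_0)=0$. There is $c>0$, depending also on $D_Y$, such that for all large $n$ every certificate for $L$ on $\mathcal F(M,R)$ satisfies
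$$\mathbb P_{F_0}\big(U\ge c(\log n/n)^\gamma\big)\ge\tfrac12.$$

## 4 IMPOSSIBILITY WITH AT LEAST $d+2$ NOISE SOURCES

### 4.1 Univariate Systems

We begin with one output and three noise coordinates $z=(t,u,v)$. Call $\phi:\mathbb R^3\to\mathbb R$ *neutral* if $\phi-t$ has compact support and
$$\int[\psi(\phi(z))-\psi(t)]\,dz=0\qquad\text{for all bounded Borel }\psi.$$
If $z$ is uniform on a large cube, the systems $x+t$ and $x+\phi(z)$ then have the same kernel.

Let $D_\pm$ be the open unit discs centred at $(\pm3/2,0)$ in the $(u,v)$-plane. On $D_\pm$, let $q$ be $\pm$ the squared distance to the centre. Choose a smooth non-increasing function $\theta$ that equals $\pi/2$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For $a\in[0,1]$, define
$$\phi_a=t\cos\big(a\theta(t^2+q^2)\big)+q\sin\big(a\theta(t^2+q^2)\big)$$
over $D_+\cup D_-$, and $\phi_a=t$ elsewhere.

**Lemma 4.1.** Each $\phi_a$ is smooth and neutral, and has no critical point if $a<1$. Also, $\phi_1=q$ where $t^2+q^2\le1/4$.

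Thus $\phi_1$ has a segment of minima and a segment of maxima. Each produces a jump in the density, and the two jumps cancel. The next lemma hides a worse singularity, which a small perturbation turns into a segment of saddles.

**Lemma 4.2.** Let $k>s$ be odd. There is a $C^s$ function $\phi(z;\lambda)$ on $\mathbb R^3\times\mathbb R$ such that $\phi-t$ is compactly supported in $(-1,1)^4$, every $\phi(\cdot\,;\lambda)$ is neutral, and
$$\phi(z;0)=c_1uv+c_2t^k\quad\text{near }z=0,\qquad c_1,c_2>0.$$

### 4.2 Multi-variate Systems

Both constructions can be inserted into any regular system. In Sections 4.2 and 4.3, **$m\ge d+2$, and $F$ is regular with $P^F_x(D_Y)>0$ for some $x\in D_X$.** The constants $M_0,R_0$ depend on $F$, $s$ and $D_Y$, but not on $n$ or $\alpha$.

**Theorem 4.3 (No Certificate for the LC).** There are regular systems $F_j$ such that:

(i) they equal $F$ outside one compact set, and $\sup_j\|F_j-F\|_{C^r}<\infty$ for every $r$;

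(ii) their CoDFs converge uniformly to that of $F$;

(iii) $L(F_j)\to\infty$.

Consequently, there are $M_0,R_0$ such that, for all $M\ge M_0$, $R\ge R_0$ and $n$, every certificate for $L$ on the regular members of $\mathcal F(M,R)$ has $\mathbb P_F(U=\infty)\ge1-\alpha$.

It therefore does not help to be promised that the LC is finite. Nor do rough bounds on the density or on further derivatives of the dynamics.

**Theorem 4.4 (No Certificate for the Weaker Constants).** There are a box $A\subset D_Y$, an interior point $x^0$ of $D_X$, constants $M_0,R_0$ and systems $G_j\in\mathcal F(M_0,R_0)$ such that $\sup_{x\in D_X}\mathrm{TV}(P_x^{G_j},P_x^F)\to0$, $C_f(G_j)=\infty$, and
$$\big|P^{G_j}_{x^0+re_1}(A)-P^{G_j}_{x^0}(A)\big|\ge c_j|r|\log(1/|r|)\tag{1}$$
for some $c_j>0$ and all sufficiently small $r\ne0$. Consequently, for all $M\ge M_0$, $R\ge R_0$ and $n$, every certificate for $H$ or for $C_f$ on $\mathcal F(M,R)$ has $\mathbb P_F(U=\infty)\ge1-\alpha$.

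### 4.3 Consequence for the Closeness Guarantee

Partition $D_X$ into cubes of side $\delta\in\{1,\frac12,\frac13,\dots\}$, and consider the specification "the next state is in $A$". An abstraction assigns it one probability per cell. The smallest possible worst-case error, $\mathrm{err}_\delta(G)$, is half the largest oscillation of $P^G_x(A)$ within a cell. Put $E(G)=\sup_\delta\mathrm{err}_\delta(G)/\delta$. A finite LC gives $E\le dL|A|/2$.

**Corollary 4.5.** With $A,M,R$ as in Theorem 4.4, every certificate for $E$ on $\mathcal F(M,R)$ has $\mathbb P_F(U=\infty)\ge1-\alpha$.

To see this, note that the cell containing $x^0$ also contains one of $x^0\pm(\delta/3)e_1$. By (1), $E(G_j)=\infty$, and Lemma 2.2 applies.

**Remark.** The corollary excludes a certified error bound that is linear in $\delta$ on all grids. It does not exclude verification at a fixed accuracy by other means.

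### 4.4 Structured Systems

Zhang et al. (2024) also consider systems $x_i^+=g_i(x,w^{(i)})$ with independent disturbances, and estimate the LC of each scalar factor of the CoDF. None of our proofs uses that $x$ and $y$ have equal dimension, and the threshold involves only the dimension of $y$. Under the scalar-output version of Assumption 1, Theorem 3.3 therefore applies to a factor with one or two noise sources, and Theorem 4.3 applies to a factor with three or more. In the first case the joint dimension $2d$ becomes $d+1$, and the exponent for $s=4$ is $2/(7+d)$.

## 5 CASE STUDIES

**Example 5.1 (A linear system).** The verification example of Zhang et al. (2024) is
$$x^+=\begin{bmatrix}0.4&0.1\\0&0.5\end{bmatrix}x+w'.$$
With $D_Y=\mathbb R^2$, its LC is $\sqrt{0.26}/(2\pi\sqrt e)\approx0.0492$. Take $s=4$ and large $M,R$. An analyst whose model class has two or three noise sources can certify this value up to $O((\log n/n)^{1/5})$. An analyst who allows four sees exactly the same data, but must report $+\infty$ with probability at least $1-\alpha$, for every $n$.

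**Example 5.2 (The condition on large noise).** Let $m\ge d$, $D_Y=\mathbb R^d$ and $F=w'$. Take $\chi\in C_c^\infty(\mathbb R^m)$ equal to one near the origin, and set
$$G_j=w'+\chi(w-je_1)\big((j+\sin x_1)e_1-w'\big).$$
These maps satisfy Assumption 1(a) with a common $M$, and differ from $F$ on events of vanishing probability. The law $P_x^{G_j}$ has an atom at $(j+\sin x_1)e_1$. Since $P_0^{G_j}$ has only countably many atoms, $L(G_j)=\infty$. By Lemma 2.2, part (a) alone, with $M$ large, permits no useful certificate for any $m$.

## 6 CONCLUSION

We studied whether bounds on the dynamics can replace bounds on the kernel in data-driven LC estimation. Under Assumption 1 with loose constants, they can exactly when there are at most $d+1$ noise sources. In that case, for $s=4$ and bounded CoDFs, the exponent $1/(3+d)$ is attained with finite-sample validity and cannot be improved. With more noise sources, neither the LC, nor its total-variation version, nor the maximum of the density can be certified. We leave open whether the exponential dependence on $K$ in Theorem 3.3 can be made polynomial when $m=d+1$.

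---

# Supplementary Material

A *cutoff* is a smooth, compactly supported function with values in $[0,1]$.

## A SUPPLEMENTARY OF SECTION 3

### A.1 The Proof of Lemma 3.1

Write $G=F(x,\cdot)$. For $|w|\ge R$, we have $J\ge1/M$ by Assumption 1(b) and the Cauchy–Binet formula. It remains to treat the ball $|w|\le R$.

**The case $m=d$.** Let $|w_0|\le R$. Let $\sigma$ be the least singular value of $DG(w_0)$, attained at a unit vector $e$. Consider the points
$$w=w_0+\lambda e+v,\qquad v\perp e,\quad |v|\le ch,\quad |\lambda|\le\ell:=c\min(h/\sigma,\sqrt h).$$
For small $c$, they satisfy $|w-w_0|\le1$ and
$$|G(w)-G(w_0)|\le\sigma\ell+C\ell^2+C|v|\le h/2.$$
Their probability is at least a constant times $\ell h^{d-1}$, and at most $Kh^d$. Hence $\min(1/\sigma,h^{-1/2})\le CK$. If $h<(CK)^{-2}$, then $J\ge\sigma^d\ge(CK)^{-d}$, which implies the claim.

**The case $m=d+1$.** Define a vector field $V$ by
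$$V(w)\cdot e=\det\begin{pmatrix}DG(w)\\ e^T\end{pmatrix}\qquad(e\in\mathbb R^m).$$
Then $|V|=J$, $DG\,V=0$ and $V_m=\det D_{w'}G$. The Piola identity gives $\operatorname{div}V=0$. Both $|V|$ and $\|DV\|$ are at most a constant $\Lambda$. The flow $\varphi_t$ of $V$ therefore exists for all times and preserves $G$ and Lebesgue measure. The set $\{|w|\ge R\}$ is connected. After reversing time if necessary, we thus have
$$V_m\ge1/M\quad\text{on }\{|w|\ge R\}.\tag{2}$$

Let $\Pi=\{w_m=R+1\}$. By (2), an orbit meets $\Pi$ at most once. So $(\zeta,t)\mapsto\varphi_t(\zeta)$ is injective on $\Pi\times\mathbb R$, with Jacobian $V_m(\zeta)\ge1/M$. Its image $\Omega$ is open.

*Step 1: orbits that spend little time in the ball pass near every point of $\Pi$.* Fix $\zeta_0\in\Pi$. Let $\Sigma\subset\Pi$ be the cube of side $h/(dM)$ centred at $\zeta_0$. On all orbits through $\Sigma$, the value of $G$ lies in the cube of side $h$ centred at $G(\zeta_0)$. A change of variables gives
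$$Kh^d\ge\frac1M\int_\Sigma\int_{\mathbb R}p(\varphi_t(\zeta))\,dt\,d\zeta.$$
Since $p$ is bounded below on the ball, some $\zeta\in\Sigma$ has an orbit that spends a total time of at most $t_1:=CK$ in it.

*Step 2: every orbit through $\Pi$ crosses quickly.* Let $t_0=t_1+M(2R+3+\Lambda t_1)$, which is $O(K)$. By (2), the point $\zeta$ of Step 1 satisfies
$$(\varphi_{-t_0}\zeta)_m\le R+1+\Lambda t_1-(t_0-t_1)/M=-R-2.$$
Take the constant in the lemma so large that $he^{\Lambda t_0}\le1$. Since $|\zeta-\zeta_0|\le h$, Gronwall's inequality gives $(\varphi_{-t_0}\zeta_0)_m\le-R-1$. Using (2) again, we obtain for every $\zeta_0\in\Pi$
$$|(\varphi_t\zeta_0)_m|\ge R+1+\operatorname{dist}(t,[-t_0,0])/M\qquad(t\notin[-t_0,0]).\tag{3}$$

*Step 3: there are no other orbits.* Suppose that $\varphi_{\tau_j}(\zeta_j)\to w$ with $\zeta_j\in\Pi$. By (3), the times $\tau_j$ are bounded. Along a subsequence $\tau_j\to\tau$, and then $\zeta_j\to\varphi_{-\tau}(w)\in\Pi$. Thus $\Omega$ is also closed, so $\Omega=\mathbb R^m$.

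By (3), any $w$ with $|w|\le R$ now reaches $\Pi$ within time $t_0$, travelling a distance of at least one. Along the orbit, $|V(\varphi_tw)|\le e^{\Lambda t}|V(w)|$. Therefore
$$J(x,w)=|V(w)|\ge t_0^{-1}e^{-\Lambda t_0}\ge e^{-CK}.\qquad\square$$

### A.2 The Proof of Lemma 3.2

Fix $x^0\in D_X$ and put $\rho=c\sigma$. Take a smooth partition of unity $\{\chi_j\}$ on $\mathbb R^m$, formed by lattice translates supported in balls $B(w_j,\rho)$. We may assume that the overlap is bounded and that derivatives of order $i\le s$ are at most $C\rho^{-i}$.

By the Cauchy–Binet formula, some $d\times d$ minor of $D_wF(x^0,w_j)$ has modulus at least a constant times $\sigma$. Let $\tilde w$ denote the other $m-d$ noise coordinates, and put $\Psi(x,w)=(x,F(x,w),\tilde w)$. Then $\|D\Psi(x^0,w_j)^{-1}\|\le C/\sigma$, and $D\Psi$ is $C$-Lipschitz. For small $c$, $\Psi$ is therefore a diffeomorphism on $B(x^0,\rho)\times B(w_j,2\rho)$. The derivatives of its inverse, of orders $1,\dots,s$, are at most $\sigma^{-C}$.

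The image of $\chi_jp\,dw$ under $F(x,\cdot)$ has density
$$\int\Big(\frac{\chi_jp}{|\det D\Psi|}\Big)\circ\Psi^{-1}(x,y,\tilde w)\,d\tilde w,$$
where the integrand is extended by zero. This density is $C^{s-1}$ on $B(x^0,\rho)\times\mathbb R^d$, with norm at most $\sigma^{-C}e^{-|w_j|^2/4}$. Summing over $j$ and using $\sum_je^{-|w_j|^2/4}\le C\rho^{-m}$ proves the bound near $x^0$. Continuous densities are unique, so the local versions agree. $\square$

### A.3 The Proof of Theorem 3.3

Let $P$ be the law of $Z_1$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Boxes in $\mathbb R^{2d}$ have VC dimension $4d$. Hence, with probability at least $1-\alpha$,
$$|\hat P(B)-P(B)|\le C\big(\sqrt{P(B)\varepsilon_n}+\varepsilon_n\big)\quad\text{for all boxes }B.\tag{4}$$
We work on this event. It implies $P(B)\le2\hat P(B)+C\varepsilon_n$ and $\hat P(B)\le2P(B)+C\varepsilon_n$.

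Part (i) is trivial if $U=\infty$. Suppose that Step 3 of the algorithm is passed, with $C_1\ge1$. Then $h<1/2$ and $\varepsilon_n\le h^{2d}$. Every cube $B$ of side $h$ therefore has $P(B)\le C\hat Kh^{2d}$.

Fix $x\in D_X$ and a cube $Q\subset\mathbb R^d$ of side $h$. Choose a cube $Q_X\subset D_X$ of side $h$ that contains $x$. Let $Q'$ be concentric with $Q$, with side $(1+2dM)h$. If $F(x,w)\in Q$, then $F(x',w)\in Q'$ for all $x'\in Q_X$. Hence
$$h^dP_x(Q)\le P(Q_X\times Q')\le C\hat Kh^{2d}.$$
For large $C_1$, Lemma 3.1 applies at every $x\in D_X$, with $K=C\hat K$. Lemma 3.2 then gives the derivative bounds in (i).

Let $\hat g_j(z)$ be the normalised sum in Step 4, without the absolute value, and let $\bar g_j(z)$ be its mean. Integration by parts gives
$$\bar g_j(z)=-(S_z)_{jj}\int\kappa(a)\,\partial_{x_j}f(z+hS_za)\,da.$$
By Taylor's theorem and the vanishing moments, $|\bar g_j(z)|$ differs from $|\partial_{x_j}f(z)|$ by at most $e^{C\hat K}h^{s-2}$.

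For the random error, use the identity
$$\partial_j\kappa(a)=\int_{[0,1]^{2d}}(\partial_1\cdots\partial_{2d}\partial_j\kappa)(b)\,\mathbf 1\{b_i\le a_i\le1\text{ for all }i\}\,db.$$
It expresses $\hat g_j-\bar g_j$ as an integral of $\hat P-P$ over boxes contained in a cube of side $h$. By (4), uniformly in $z$ and $j$,
$$|\hat g_j(z)-\bar g_j(z)|\le Ch^{-2d-1}\big(\sqrt{\hat Kh^{2d}\varepsilon_n}+\varepsilon_n\big)\le C\hat K^{1/2}h^{s-2}.$$
Thus $|\hat L-L(F)|\le e^{C_2\hat K}\varepsilon_n^\gamma$ for large $C_2$. This proves (i).

Under the hypotheses of (ii), inequality (4) gives $\hat K\le C'K$ for a constant $C'$. If the constant $C$ in (ii) is large enough, Step 3 is passed, and
$$U\le L(F)+2e^{C_2C'K}\varepsilon_n^\gamma\le L(F)+e^{CK}\varepsilon_n^\gamma.\qquad\square$$

### A.4 The Proof of Theorem 3.4

In this proof, define $h$ by $h^{2(s-1+d)}=c_0\log n/n$, where $c_0$ is small. Place $N_X\ge ch^{-d}$ disjoint open cubes of side $h$ in $D_X$. Place $N_Y\ge ch^{-d}$ such cubes in a fixed compact subset of $D_Y$.

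Under $F_0$, some state cube, with lower corner $a$, is queried at most $n/N_X$ times in expectation. Modify the procedure so that it stops and returns $\infty$ just before exceeding $n_0=8n/N_X$ queries in that cube. The modified procedure is still a certificate. Under $F_0$, its output $U'$ differs from $U$ with probability at most $1/8$.

Fix a non-zero $\psi\in C_c^\infty((0,1)^{2d})$ whose derivatives of orders $0,\dots,s$ are at most one in modulus. For each output cube, with lower corner $b$, put
$$F_b(x,w)=w'+h^s\psi\Big(\frac{x-a}h,\frac{w'-b}h\Big)e_1.$$
For small $h$, this map belongs to $\mathcal F(M,R)$ and is a diffeomorphism in $w'$. Its CoDF equals that of $F_0$ times $1+\Delta_b$, where $\Delta_b$ is supported in the product of the two cubes and
$$\Delta_b(x,y)=-h^{s-1}(\partial_{d+1}\psi)\Big(\frac{x-a}h,\frac{y-b}h\Big)+O(h^s).$$
So $|\Delta_b|\ge ch^{s-1}$ somewhere, while $\Delta_b=0$ on the boundary of the state cube. This gives $L(F_b)\ge ch^{s-2}$.

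The likelihood ratio of $F_b$ to $F_0$ is $W_b=\prod_i(1+\Delta_b(X_i,Y_i))$. Under $F_0$, given the past and $X_i$, the term $\Delta_b(X_i,Y_i)$ has mean zero. Its second moment is at most $Ch^{2s-2+d}$, and is zero unless $X_i$ is in the chosen cube. Also, $\Delta_b\Delta_{b'}=0$ for $b\ne b'$. Successive conditioning yields
$$\mathbb E_{F_0}W_bW_{b'}=1\quad(b\ne b'),\qquad \mathbb E_{F_0}W_b^2\le(1+Ch^{2s-2+d})^{n_0}\le n^{Cc_0}.$$
The uniform mixture over $b$ thus has $\chi^2$-divergence at most $n^{Cc_0}/N_Y$ from the law under $F_0$. This tends to zero for small $c_0$. Hence $\mathbb P_{F_0}(U'\ge ch^{s-2})\ge1-\alpha-o(1)$, and
$$\mathbb P_{F_0}(U\ge ch^{s-2})\ge\tfrac34-\tfrac18-o(1).\qquad\square$$

## B SUPPLEMENTARY OF SECTION 4

Constants in this section may depend on $F$ and on the fixed choices in each construction.

### B.1 The Proof of Lemma 4.1

Near the boundaries of the discs we have $\phi_a=t$, so $\phi_a$ is smooth. The squared radius is uniformly distributed on a disc. Hence $(t,u,v)\mapsto(t,q)$ sends Lebesgue measure on $\mathbb R\times(D_+\cup D_-)$ to $\pi\,dt\,dq$ on the strip $\mathbb R\times(-1,1)$.

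On this strip, $\phi_a$ is the first coordinate of the map that rotates each circle $t^2+q^2=\mathrm{const}$ through the angle $-a\theta(t^2+q^2)$. That map is an area-preserving diffeomorphism, equal to the identity outside a compact set. This proves neutrality.

It also shows that $\nabla_{t,q}\phi_a\neq0$. Critical points can therefore occur only over the centres of the discs, where $q=0$. There,
$$\partial_t\phi_a=\cos(a\theta)-2at^2\theta'\sin(a\theta)\ge\cos(a\theta),\tag{5}$$
which is positive for $a<1$. The formula for $\phi_1$ is immediate. $\square$

### B.2 The Proof of Lemma 4.2

Put
$$g_0(t,\lambda)=t^k+\lambda^{k(k-1)}t,\qquad g_1(t,\lambda)=t^{k^2}+\lambda^{k^2-1}t.$$
We create a flat saddle using $g_0$, and cancel its singularity at a flatter critical point built from $g_1$.

*Step 1: three critical points.* Let $(Q,g)$ be one of
$$(uv,\ g_0),\qquad(u^2+v^2,\ g_1),\qquad(-u^2-v^2,\ g_1).$$
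Choose a radially non-increasing cutoff $\chi_0(t,\lambda)$, equal to one near the origin and supported where the polynomial $g/t$ is at most one. Put $\bar g=t\,[1-\chi_0(1-g/t)]$. The bracket is non-decreasing in $|t|$ and positive off the origin. Hence $\partial_t\bar g>0$ off the origin.

Let $\chi_1(u,v)$ be a cutoff equal to one near zero. Let $\chi_2(z,\lambda)$ be a cutoff equal to one on an open neighbourhood $O$ of $\{t=\lambda=0,\ (u,v)\in\operatorname{supp}\chi_1\}$. Consider the function
$$t+\chi_1(\bar g-t)+\epsilon\chi_2Q.$$
Its $t$-derivative is $1-\chi_1+\chi_1\partial_t\bar g+\epsilon Q\,\partial_t\chi_2$. Outside $O$, this is positive for small $\epsilon>0$, by compactness. Inside $O$, it can vanish only if $t=\lambda=0$, where the $(u,v)$-gradient is $\epsilon\nabla Q$. So the $z$-gradient vanishes only at $(z,\lambda)=0$, and near that point the function equals $\epsilon Q+g$.

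Use the same $\epsilon$ for the three pairs. Translate the last two in the $u$-direction so that the three modifications have disjoint supports. Together they give a smooth $\Psi(z;\lambda)$ such that $\Psi-t$ has compact support and $\nabla_z\Psi$ vanishes at exactly three points.

*Step 2: the singular part of the image measure.* Define the *defect* of $\Psi$ at $\lambda$ to be the signed measure
$$\psi\mapsto\int[\psi(\Psi)-\psi(t)]\,dz.$$
A smooth, compactly supported weight that vanishes near the three points has an image density that is smooth in $(y,\lambda)$, by the change of variables used in A.2. Up to a smooth density, the defect is therefore the sum of the images of three small cutoffs, each equal to one near one of the points.

At the two points with $Q=\pm(u^2+v^2)$, use the same cutoff in the variables $(t,Q,\lambda)$. As in B.1, the two half-planes $\pm Q\ge0$ join into one plane with measure $\pi\,dt\,dQ$. On this plane, $\epsilon Q+g_1$ has no critical point. These two contributions thus have a smooth sum.

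At the saddle, $\Psi$ agrees with $\Psi_0=\epsilon uv+g_0$. The dilation
$$\Delta(t,u,v,\lambda)=(2^kt,\ 2^{k^2/2}u,\ 2^{k^2/2}v,\ 2\lambda)$$
satisfies $\Psi_0\circ\Delta=2^{k^2}\Psi_0$. Let $\omega$ be the cutoff at the saddle, and put $\omega'=\omega-\omega\circ\Delta$. Then $\omega'$ vanishes near the origin, and $\omega=\sum_{j\ge0}\omega'\circ\Delta^j$ off the origin, with bounded partial sums.

The image of $\omega'\,dz$ under $\Psi_0$ has a density $\Gamma\in C_c^\infty(\mathbb R^2)$. Rescaling each term shows that, for any $j_0$, the defect of $\Psi$ is a smooth density plus
$$b(y,\lambda)=\sum_{j\ge j_0}2^{-jk}\,\Gamma(2^{jk^2}y,\,2^j\lambda).$$
The function $b$ and its $\lambda$-derivatives up to order $k-1$ are continuous.

Next, $\tilde\Gamma(t,\lambda):=\Gamma(g_1(t,\lambda),\lambda)$ belongs to $C_c^\infty$, and $g_1$ is homogeneous of degree $k^2$. Hence
$$B(t,\lambda):=b(g_1(t,\lambda),\lambda)=\sum_{j\ge j_0}2^{-jk}\,\tilde\Gamma(2^jt,2^j\lambda).$$
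So $B$ is $C^{k-1}$. As $j_0\to\infty$, its $C^{k-1}$ norm tends to zero and its support shrinks to the origin.

*Step 3: cancelling $b$.* Use coordinates centred at the second critical point, and put $\xi=\epsilon(u^2+v^2)$. Near this point, $\Psi=\xi+g_1$ and the volume element is $(\pi/\epsilon)\,d\xi\,dt$. Take a cutoff $\chi$ on $[0,\infty)$ with small support, equal to one near zero. For large $j_0$,
$$T_1(z)=\Big(t-\frac\epsilon\pi B(t,\lambda)\chi(\xi),\ u,\ v\Big)$$
is a diffeomorphism, jointly $C^{k-1}$ in $(z,\lambda)$. It is the identity outside the region where $\Psi=\xi+g_1$.

Put $\Psi_1=\Psi\circ T_1^{-1}$ and let $\psi\in C^1_c(\mathbb R)$. We change variables, integrate by parts in $t$, substitute $y=g_1(t,\lambda)$, and integrate by parts in $\xi$:
$$\begin{aligned}\int[\psi(\Psi_1)-\psi(\Psi)]\,dz&=-\iint_{\xi>0}\psi(\xi+g_1)\,\partial_tB\,\chi(\xi)\,d\xi\,dt\\&=\iint_{\xi>0}\psi'(\xi+y)\,b(y,\lambda)\,\chi(\xi)\,d\xi\,dy\\&=-\int\psi(y)\,(b+b*\chi')(y,\lambda)\,dy.\end{aligned}$$
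The convolution is in $y$, and it is jointly $C^{k-1}$ because $\chi'\in C_c^\infty(0,\infty)$. Thus $b$ cancels, and the defect of $\Psi_1$ has a density $e\in C_c^{k-1}(\mathbb R^2)$. Every defect has total mass zero, so $\int e(y,\lambda)\,dy=0$.

*Step 4: cancelling the remainder.* The primitive $\bar e(t,\lambda)=\int_{-\infty}^te(y,\lambda)\,dy$ is compactly supported and $C^{k-1}$. Choose $\beta\in C_c^\infty(\mathbb R^2)$ with integral one, supported far away where $\Psi_1=t$, and so spread out that $\sup|\beta|\sup|e|\le1/2$. Put
$$T_2(z)=\big(t-\beta(u,v)\bar e(t,\lambda),\ u,\ v\big),\qquad \phi=\Psi_1\circ T_2^{-1}.$$
Since $\det DT_2-1=-\beta e$, this changes the defect by $-e$. So $\phi$ is neutral for every $\lambda$. It is $C^{k-1}$, hence $C^s$, and it is unchanged near the saddle. Replacing it by $\rho\,\phi(z/\rho;\lambda/\rho)$ with small $\rho$ gives the required support. $\square$

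### B.3 Preparation for the Main Theorems

By continuity, there are an interior point $x^0$ of $D_X$ and a noise value $w^0$ with $y^0=F(x^0,w^0)\in D_Y$. Since $J>0$, the $d$ functions
$$F(x,w)-y^0-(x_1-x_1^0)e_1,$$
together with $m-d$ coordinates of $w-w^0$, are local coordinates for $w$ that depend smoothly on $x$. In these coordinates, the Gaussian measure has a smooth positive density. Replace the last coordinate by the integral of this density with respect to it, starting from zero. The density then becomes one.

After dividing by a small $\mu>0$, we obtain coordinates $\zeta\in[-3,3]^m$, valid for $x$ in an open neighbourhood $X_0\subset D_X$ of $x^0$, in which
$$F(x,w)=y^0+(x_1-x_1^0)e_1+\mu(\zeta_1,\dots,\zeta_d),\qquad p(w)\,dw=\mu^m\,d\zeta.$$
We may assume that $y^0+[-6\mu,6\mu]^d\subset D_Y$. Since $m\ge d+2$, we can put $z=(t,u,v)=(\zeta_1,\zeta_{d+1},\zeta_{d+2})$. Let $\tau$ denote the remaining coordinates, if there are any.

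A *patch* is a $C^s$ function $\Phi(x,\zeta)$ with values in $[-3,3]$ such that $\Phi-t$ is compactly supported in $X_0\times(-3,3)^m$. It defines a system $F^\Phi$, equal to $F+\mu(\Phi-t)e_1$ in the chart and to $F$ elsewhere. Three facts follow from the displayed formulas.

**(P1)** Patches that are bounded in $C^s$, with $\Phi-t$ supported in a common compact set, give systems in a common class $\mathcal F(M_0,R_0)$.

**(P2)** If $\Phi$ is neutral in $z$ for each $(x,\tau)$, then $F^\Phi$ and $F$ have the same kernel.

**(P3)** Suppose that $\Phi$ does not depend on $x$ near $x^0$. Define
$$N(r)=\mu^m\big(|\{\zeta:\mu\Phi(x^0,\zeta)\le r\}|-|\{\zeta:\mu t\le r\}|\big),\qquad A_\rho=y^0+[-6\mu,\rho]\times[-3\mu,3\mu]^{d-1}.$$
Then, for small $r$ and $\rho$,
$$P^{F^\Phi}_{x^0+re_1}(A_\rho)-P^F_{x^0+re_1}(A_\rho)=N(\rho-r).\tag{6}$$

Finally, fix cutoffs $\beta_1(x,\tau)$ and $\beta_2(x,\tau)$, supported in $X_0\times(-3,3)^{m-3}$ and independent of $x$ near $x^0$. Choose them so that $\beta_2=1$ near $(x^0,0)$ and $\beta_1=1$ on $\operatorname{supp}\beta_2$.

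### B.4 The Proof of Theorem 4.3

Let $\chi(t,q)$ be a cutoff supported in $\{t^2+q^2<1/4\}$ and equal to one near zero. For $a\in[1/2,1]$ and small $b\ge0$, define
$$\Phi_{a,b}=\phi_{a\beta_1}(z)-b\,\beta_2\,q\,\chi(t,q)\,\mathbf 1_{D_+}(u,v),\qquad F_{a,b}=F^{\Phi_{a,b}}.$$
These patches are smooth, are modified only on a common compact set, and are bounded in every $C^r$. By Lemma 4.1 and (P2), $F_{a,0}$ has the same kernel as $F$. Where the term containing $b$ is active, the first term equals $t\cos(a\pi/2)+q\sin(a\pi/2)$.

*Regularity for $a<1$.* It suffices to show that $\nabla_z\Phi_{a,b}\ne0$. Off the support of the $b$-term, this is Lemma 4.1. On that support,
$$\partial_q\Phi_{a,b}\ge2^{-1/2}-Cb>0,$$
which settles the points with $q\ne0$. At $q=0$, the $t$-derivative is unchanged, and it is positive by (5).

*Closeness of the CoDFs.* Fix $(x,\tau)\in\operatorname{supp}\beta_2$ and $|t|<1/2$. On the interval $0\le q\le\sqrt{1/4-t^2}$, the functions $\Phi_{a,0}$ and $\Phi_{a,b}$ are increasing and have the same endpoint values. Their slopes are within $Cb$ of the constant $\sin(a\pi/2)\ge2^{-1/2}$. The images of $dq$ under them therefore have densities that differ by at most $Cb$.

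Now integrate over $t$ and the coordinates $\zeta_i$ with $i>d+2$. The CoDFs of $F_{a,b}$ and $F$ differ by at most $Cb$, uniformly in $a$, and they agree outside a fixed compact set. In particular, the kernels are within $Cb$ in total variation.

*Infinite LC for $a=1$ and $b>0$.* Since $\Phi_{1,0}$ is neutral, we may replace $t$ by $\Phi_{1,0}$ in the definition of $N$. The patches $\Phi_{1,b}$ and $\Phi_{1,0}$ differ only where $\Phi_{1,0}=q>0$. Hence
$$N(r)=\mu^m\big|\{\zeta:(u,v)\in D_+,\ \mu q(1-b\beta_2\chi)\le r<\mu q\}\big|.$$
So $N(r)=0$ for $r\le0$. Since $q$ is uniformly distributed on $D_+$, we also have $N(r)\ge cbr$ for small $r>0$.

Consider the slab $S_r=A_r\setminus A_0$, whose volume is $O(r)$. By (6) and $L(F)<\infty$,
$$P^{F_{1,b}}_{x^0}(S_r)-P^{F_{1,b}}_{x^0+re_1}(S_r)\ge cbr-O(r^2).$$
A finite LC would make the left side $O(r^2)$. Thus $L(F_{1,b})=\infty$.

*Conclusion.* By the duality between measures and continuous functions, $L(G)$ is the supremum of
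$$\frac{|\mathbb E\psi(G(x,w))-\mathbb E\psi(G(x',w))|}{\|x-x'\|_1\,\|\psi\|_{L^1}}$$
over $x\ne x'$ in $D_X$ and non-zero $\psi\in C_c(D_Y)$. It is therefore lower semicontinuous under uniform convergence of $G$. Hence $L(F_{a,b})\to\infty$ as $a\uparrow1$, for each $b>0$.

Choose $b_j\downarrow0$, and then $a_j<1$ with $L(F_{a_j,b_j})\ge j$. The systems $F_j=F_{a_j,b_j}$ satisfy (i)–(iii). The last claim follows from (P1) and Lemma 2.2. $\square$

### B.5 The Proof of Theorem 4.4

Take $\phi$ from Lemma 4.2 and a cutoff $\chi$ on $\mathbb R^3$ equal to one near zero. For small $\eta>0$, put
$$\Phi_\eta=\phi(z;1-\beta_1)-c_2\,\beta_2\,t^k\chi(z/\eta),\qquad G_\eta=F^{\Phi_\eta}.$$
The first term is continuous and neutral. It therefore takes values in $[-3,3]$, and on its own it leaves the kernel unchanged, by (P2). The second term has $C^s$ norm $O(\eta^{k-s})$. It is supported where the first term is near zero, on a set of noise values of probability $O(\eta^3)$. By (P1), all the $G_\eta$ lie in one class $\mathcal F(M_0,R_0)$, and
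$$\sup_x\mathrm{TV}(P_x^{G_\eta},P_x^F)\le C\eta^3.$$

Fix $\eta$. Near $(x,\zeta)=(x^0,0)$, we have $\Phi_\eta=c_1uv$. For $0<\rho<\ell^2$, each of the two sets
$$\{(u,v)\in[-\ell,\ell]^2:0<\pm uv<\rho\}$$
has area at least $\rho\log(\ell^2/\rho)$. The subtracted term in the definition of $N$ is Lipschitz in $r$. Hence there is $c_\eta>0$ such that, for all small $r>0$,
$$N(r)-N(0)\ge c_\eta r\log(1/r),\qquad N(0)-N(-r)\ge c_\eta r\log(1/r).$$

Take $A=A_0$. The map $x\mapsto P^F_x(A)$ is Lipschitz, so (6) gives (1), and hence $H(G_\eta)=\infty$. Equation (6) also gives
$$P^{G_\eta}_{x^0}(A_0\setminus A_{-r})\ge c_\eta r\log(1/r).$$
This slab has volume $O(r)$, so $C_f(G_\eta)=\infty$. Taking a sequence $\eta\downarrow0$ and applying Lemma 2.2 completes the proof. $\square$
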